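# Uniform Formulas for the Stochastic Measure of Informativeness by Length at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure of informativeness by length is the ratio of the length of a subpolygon to the length of the whole contour. Lepskiy found small-noise asymptotics for Taylor estimates of its expectation and variance under normal noise. We study the true moments, for independent centred noise of any scale $\sigma$ whose rescaled densities and tenth moments are bounded. For every contour with $n$ vertices and length $L$, the Taylor estimate of the variance has relative error $O(\sigma/(L+n\sigma))$, with no condition on angles or segment lengths. This rate is attained for all $n\ge5$ and all sufficiently large $L/\sigma$. A purely geometrical expression gives the variance up to constant factors. For normal noise that is small compared with the segments, we find the term that must be added to Lepskiy's formula to make it uniformly valid. Finally, given the means and covariances of the segment lengths, a nearly most stable representation can be found in polynomial time.

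**Keywords:** Image processing, Polygonal representation, Stochastic monotone measure, Variance of a ratio.

## 1 Introduction

Let a contour $X$ with $n$ vertices be extracted from an image. For recognition one replaces it by a polygon $A$ on some of these vertices. The share $\mu(A)=L(A)/L(X)$ of the length that is retained is one of the measures of informativeness of Bronevich and Lepskiy [1]. Noise in the vertices turns it into a random variable $\mathrm M(A)$, and a good representation should have large expectation and small variance.

Lepskiy studied this problem for additive measures in [8] and for the length in [9]. See also the related chapter [10]; our comparisons refer to [9]. There the moments of $\mathrm M(A)$ are replaced by Taylor estimates, which are then expanded for normal noise of level $\sigma\to0$. The main terms are
$$\mu(A)+\frac{C_1(A)\sigma^2}{L^2(X)}\qquad\text{and}\qquad\frac{4C_2(A)\sigma^2}{L^2(X)},\tag{1}$$
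where $C_1,C_2$ are geometrical coefficients. The most stable representation is chosen by minimizing $C_2$. The estimates come from a lemma on bounded variables whose hypotheses, as [9] points out, do not hold for noisy lengths.

For a fixed contour and $\sigma\to0$, the classical delta method justifies (1). For this method and its limitations for ratios of sample means see [3], [4], and for error propagation in vision see [12]. Digitized contours, however, have many short segments, and their measured length is noticeably biased by noise [7]. Moreover, the fluctuations of the numerator and denominator may almost cancel, so a small absolute error says little about the variance. We know of no earlier bound on the relative error that is uniform in the contour.

We prove such a bound, of optimal order, for every noise level and all independent noise satisfying condition (N) below (Theorems 2 and 3). Theorem 1 treats the expectation. Theorem 4 replaces (1) by uniform formulas for normal noise not exceeding the shortest segment. Theorem 5 applies the results to the choice of a representation. An example shows that minimizing $C_2$ can miss the least variance by an unbounded factor, even when the noise is negligible compared with every segment.

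## 2 Geometrical Measure of Informativeness and the Noise Model

Let $X=\{x_1,\dots,x_n\}$ be a cyclically ordered set of distinct points of $\mathbb R^2$. The contour need not be convex or simple. A *representation* is a subset $A\subset X$ with $3\le|A|<n$, in the inherited order. Let $\mathcal E(A)$ be the set of its segments, regarded as unordered pairs of indices, and put $H=\mathcal E(A)\cup\mathcal E(X)$. Every index lies in at most four segments of $H$. At least one segment of $A$ is not a segment of $X$; we call such segments *chords*.

The observed vertices are $x_i+\sigma g_i$, where $\sigma>0$ and

**(N)** the vectors $g_i$ are independent, $\mathbf Eg_i=0$, $\mathbf E|g_i|^{10}\le K$, and each $g_i$ has a density bounded by $K$.

The laws may be anisotropic and may differ between vertices. *Normal noise* means that the $g_i$ are standard normal. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, **depend only on $K$**. We write $\|U\|_p=(\mathbf E|U|^p)^{1/p}$.

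For $e=\{i,j\}$ put
$$l_e=|x_j-x_i|,\qquad\lambda_e=\sqrt{l_e^2+\sigma^2},\qquad r_e=\sigma^2/\lambda_e,\qquad W_e=|x_j-x_i+\sigma(g_j-g_i)|.$$
Let $L(A)$, $\Lambda(A)$, $\xi(A)$, $S(A)$ be the sums over $\mathcal E(A)$ of $l_e$, $\lambda_e$, $W_e$, $\mathbf EW_e$ respectively. Write $L=L(X)$, $S=S(X)$, $\eta=\xi(X)$, and
$$\mathrm M(A)=\frac{\xi(A)}\eta,\qquad\mu=\frac{L(A)}L,\qquad\mu_\sigma=\frac{\Lambda(A)}{\Lambda(X)},\qquad m=m(A)=\frac{S(A)}S.$$
The triangle inequality gives $0\le\mathrm M(A)\le1$. Our small parameter is
$$\varepsilon=\frac\sigma{L+n\sigma}\le\min\Big\{\frac\sigma L,\frac1n\Big\}.$$

For $x_i\in A$, let $p_i(A)$ be the sum of the two unit vectors pointing to $x_i$ from its neighbours in $A$. For $x_i\notin A$ put $p_i(A)=0$. Thus $p_i(A)$ is the gradient of $L(A)$ in $x_i$. It lies along the bisector of the angle $\alpha$ of $A$ at $x_i$ and has length $2|\cos(\alpha/2)|$. Grouping terms by segments gives
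$$\sum_ip_i(A)\cdot(x_i-x)=L(A)\quad\text{for every }x\in\mathbb R^2.\tag{2}$$
Finally, for real $t$ define
$$a_e(t)=\mathbf 1_{e\in\mathcal E(A)}-t\,\mathbf 1_{e\in\mathcal E(X)},\qquad G_i(t)=p_i(A)-t\,p_i(X),$$
$$N(t)=\Big(\sigma^2\sum_i|G_i(t)|^2+\sum_{e\in H}a_e(t)^2r_e^2\Big)^{1/2}.$$

## 3 The Stochastic Measure as a Ratio of Random Variables

Put $Y=\eta-S$. Let $Z_t$ be $\xi(A)-t\eta$ minus its expectation, and let $Z=Z_m=\xi(A)-m\eta$. The Taylor estimates of [9, formulas (4), (5)] are
$$\tilde E(A)=m-\frac{\mathbf E[ZY]}{S^2},\qquad\tilde V(A)=\frac{\mathbf EZ^2}{S^2}.$$
They involve only the means and covariances of the $W_e$. We omit $A$ when it is fixed. The next lemma compares them with the true moments without assuming that the lengths are bounded.

**Lemma 1.** *Let $z=Z/S$ and $y=Y/S$. Suppose that $\tilde V>0$, and put $\kappa=\mathbf E[z^2y]/\tilde V$. Then $1+\kappa>0$ and*
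$$\frac{\tilde V}{(1+\kappa)^2}\le\operatorname{Var}\mathrm M\le\mathbf E(\mathrm M-m)^2\le(1-2\kappa)\tilde V+8\mathbf E[z^2y^2]+\mathbf P(y<-\tfrac12),\tag{3}$$
$$|\mathbf E\mathrm M-\tilde E|\le|\mathbf E[zy^2]|+\|\mathrm M-m\|_2\|y\|_6^3.\tag{4}$$

*Proof.* We have $\mathrm M-m=z/(1+y)$, $\mathbf Ez=0$, and $1+y>0$ almost surely. Two applications of the Cauchy–Schwarz inequality give
$$\tilde V^2\le\mathbf E\frac{z^2}{1+y}\cdot\mathbf E[z^2(1+y)]=\operatorname{Cov}(\mathrm M,z)\,\tilde V(1+\kappa)\le\sqrt{\tilde V\operatorname{Var}\mathrm M}\;\tilde V(1+\kappa).$$
This proves the lower bound. For $y\ge-1/2$,
$$\frac1{(1+y)^2}=1-2y+y^2\Big(\frac2{1+y}+\frac1{(1+y)^2}\Big)\le1-2y+8y^2.$$
The last polynomial is positive for all real $y$, and $|\mathrm M-m|\le1$. Hence
$$(\mathrm M-m)^2\le z^2(1-2y+8y^2)+\mathbf 1_{y<-1/2},$$
which gives the upper bound. Finally, (4) follows from the identity $\mathrm M-m=z(1-y+y^2)-(\mathrm M-m)y^3$. ∎

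We also need a standard bound for locally dependent sums.

**Lemma 2.** *Let $s$ run over the singletons $\{i\}$ and the segments of $H$, and let $U_s$ be a centred function of $(g_i)_{i\in s}$. For $2\le p\le10$,*
$$\Big\|\sum_sU_s\Big\|_p\le C\Big(\sum_s\|U_s\|_p^2\Big)^{1/2}.$$

*Proof.* Each segment meets at most six others, so $H$ splits into at most seven matchings. The singletons form an eighth class. Within a class the variables are independent. For independent centred variables the Marcinkiewicz–Zygmund inequality [2, Section 10.3] states that $\|\sum U_s\|_p\le C_p\|(\sum U_s^2)^{1/2}\|_p$. Apply the triangle inequality in $L^{p/2}$ and add the classes. ∎

## 4 Stochastic Measure by Length at an Arbitrary Noise Level

### 4.1 Numerical Characteristics of Sums of Segment Lengths

Let $u,v$ be orthonormal and $l>0$. For all $w\in\mathbb R^2$,
$$0\le|lu+w|-l-u\cdot w\le\min\Big\{2|w|,\frac{|w|^2}{2l}\Big\},\tag{5}$$
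$$|lu+w|=l+u\cdot w+\frac{(v\cdot w)^2}{2l}+O\Big(\frac{|w|^3}{l^2}\Big).\tag{6}$$
The quadratic bound in (5) follows from $2l|lu+w|\le l^2+|lu+w|^2$, and the other two bounds are immediate. Formula (6) is Taylor's formula when $|w|\le l/2$, and follows from (5) otherwise.

For $e=\{i,j\}$ let $u_{ij}=(x_j-x_i)/l_e$, and define
$$Q_e=W_e-l_e-\sigma u_{ij}\cdot(g_j-g_i),\qquad h_e=W_e-\mathbf E[W_e|g_i]-\mathbf E[W_e|g_j]+\mathbf EW_e.$$
The variable $h_e$ is the second-order term of Hoeffding's decomposition [6]. No other segment can cancel it. The key fact is that it is comparable with the whole nonlinear part $Q_e$.

**Proposition 1.** *For every segment $e$:*

(a) $Q_e\ge0$, $\ \|Q_e\|_4\le Cr_e$, *and* $\|W_e-\mathbf EW_e\|_{10}\le C\sigma$;

(b) $0\le\mathbf EW_e-l_e\le Cr_e$, $\ |\mathbf EW_e-\lambda_e|\le Cr_e$, *and* $\mathbf EW_e\asymp\lambda_e$;

(c) $\|h_e\|_2\ge cr_e$.

*Proof.* (a) Put $\Delta=g_j-g_i$. Use the quadratic bound in (5) if $l_e\ge\sigma$ and the linear bound otherwise. This gives $0\le Q_e\le Cr_e(1+|\Delta|^2)$. Also $|W_e-l_e|\le\sigma|\Delta|$.

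(b) The first two claims follow from $\mathbf EW_e-l_e=\mathbf EQ_e$ and $0\le\lambda_e-l_e\le r_e$. The density of $\Delta$ is at most $K$, so $\mathbf P(W_e\le s\sigma)\le\pi Ks^2$ and $\mathbf EW_e\ge c\sigma$. Together with $l_e\le\mathbf EW_e\le l_e+C\sigma$, this gives the third claim.

(c) Condition (N) is invariant under rotations. After rotating and scaling, assume that $\sigma=1$ and $x_j-x_i=(l,0)$. Put
$$\varphi_l(w)=\sqrt{1+l^2}\,\big(|(l,0)+w|-l-w_1\big)\quad(0\le l<\infty),\qquad\varphi_\infty(w)=w_2^2/2.$$
By (6), this function is continuous on $[0,\infty]\times\mathbb R^2$. Let
$$\Phi_l=\varphi_l(a-b)-\varphi_l(a-b')-\varphi_l(a'-b)+\varphi_l(a'-b').$$
Take $a,a'$ distributed as $g_j$ and $b,b'$ as $g_i$, all independent. The alternating sum removes functions of a single vector, and the four resulting copies of $h_e$ are orthogonal. Hence $\mathbf E\Phi_l^2=4\lambda_e^2\|h_e\|_2^2$. It remains to bound $\mathbf E\Phi_l^2$ below.

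For each $l\in[0,\infty]$, the zero set of $\Phi_l$ in $\mathbb R^8$ has Lebesgue measure zero. For $l=\infty$ this is clear, since $\Phi_\infty=-(a_2-a_2')(b_2-b_2')$. For finite $l$, the function is real analytic outside four affine subspaces of codimension two, and the complement of their union is connected and dense. The function is continuous and not identically zero: it equals $-2\sqrt{1+l^2}\,|a-a'|$ when $a-b=a'-b'=(-l,0)$. So its zero set is null.

Suppose that $\mathbf E\Phi_l^2\to0$ along some sequence of lengths and of laws satisfying (N). The laws are tight. Along a subsequence they converge weakly and $l\to l_*\in[0,\infty]$. The limit laws give each open set mass at most $K$ times its area, so they are absolutely continuous. By joint continuity, $\mathbf E\min\{\Phi_{l_*}^2,1\}=0$ under the limit laws. This contradicts the preceding paragraph. ∎

**Proposition 2.** *For arbitrary real weights $a_e$, put*
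$$U=\sum_{e\in H}a_e(W_e-\mathbf EW_e),\qquad G_i=\sum_{j:\{i,j\}\in H}a_{\{i,j\}}u_{ji},\qquad N^2=\sigma^2\sum_i|G_i|^2+\sum_ea_e^2r_e^2.$$
*Then $\|U\|_2\asymp\|U\|_4\asymp N$. If $U'$ is another sum of this form, then*
$$|\mathbf E[UU'Y]|\le C\sigma\|U\|_2\|U'\|_2.\tag{7}$$

*Proof.* Write $U=P+R$, where
$$P=\sum_i\sigma G_i\cdot g_i,\qquad R=\sum_ea_e(Q_e-\mathbf EQ_e).\tag{8}$$
The summands $U_s$ in (8) satisfy $\sum_s\|U_s\|_4^2\le CN^2$. Lemma 2 gives $\|U\|_4\le CN$ and $\|R\|_2^2\le C\sum a_e^2r_e^2$.

The variable $h_e$ integrates to zero in each of its two arguments. It is therefore orthogonal to $W_f$ and to $h_f$ for $f\ne e$, and $\mathbf E[h_eW_e]=\|h_e\|_2^2$. Thus $\sum a_eh_e$ is the orthogonal projection of $U$ onto the span of the $h_e$. By Proposition 1(c),
$$\|U\|_2^2\ge c\sum_ea_e^2r_e^2.$$
It follows that $\|R\|_2\le C\|U\|_2$, and so $\|P\|_2\le C\|U\|_2$.

For a unit vector $v$ and $s,\rho>0$, condition (N) gives $\mathbf P(|v\cdot g_i|\le s)\le K\rho^{-10}+4Ks\rho$. This is at most $1/2$ for suitable $s,\rho$ depending only on $K$. Hence $\mathbf E(v\cdot g_i)^2\ge c$, and $\|P\|_2^2\ge c\sigma^2\sum|G_i|^2$. Altogether $N\le C\|U\|_2$.

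To prove (7), expand the expectation into terms $\mathbf E[U_sU'_{s'}(W_e-\mathbf EW_e)]$ with $e\in\mathcal E(X)$. A term vanishes if one of $s,s',e$ is disjoint from both others. Since degrees in $H$ are at most four, each $s$ and each $s'$ occurs in a bounded number of the remaining terms. By Hölder's inequality, such a term is at most $C\sigma\|U_s\|_4\|U'_{s'}\|_4$ in absolute value. The Cauchy–Schwarz inequality bounds the total by $C\sigma NN'$, where $N'$ corresponds to $U'$. ∎

**Corollary 1.** *We have*
$$S\asymp\Lambda(X)\asymp L+n\sigma,\quad\|Y\|_{10}\le C\sigma\sqrt n,\quad\|Z_t\|_2\asymp\|Z_t\|_4\asymp N(t),\quad c\varepsilon^4\le\tilde V\le Cn\varepsilon^2.$$

*Proof.* The first three claims follow from Propositions 1 and 2 and Lemma 2. For the last, $0\le m\le1$ and $r_e\le\sigma$ give $N(m)^2\le Cn\sigma^2$. A chord $e$ has $a_e(m)=1$ and $\lambda_e\le L+\sigma$, so $N(m)\ge r_e\ge\sigma\varepsilon$. ∎

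### 4.2 Expectation and Variance of the Measure by Length

**Theorem 1.** *Under (N), for every contour $X$, representation $A$ and $\sigma>0$,*
$$|\mathbf E\mathrm M(A)-\tilde E(A)|\le C\sqrt n\,\varepsilon^2\sqrt{\tilde V(A)}\le C\varepsilon^{3/2}\sqrt{\tilde V(A)}.$$

The corresponding statement for the variance is our main result.

**Theorem 2.** *Under (N), for every contour $X$, representation $A$ and $\sigma>0$,*
$$\frac1{1+C\varepsilon}\le\frac{\operatorname{Var}\mathrm M(A)}{\tilde V(A)}\le1+C\varepsilon,\qquad\varepsilon=\frac\sigma{L+n\sigma}.\tag{9}$$
*Moreover,*
$$\operatorname{Var}\mathrm M(A)\asymp\frac1{\Lambda^2(X)}\Big(\sigma^2\sum_i|p_i(A)-\mu_\sigma p_i(X)|^2+\sigma^4\sum_{e\in H}\frac{a_e(\mu_\sigma)^2}{l_e^2+\sigma^2}\Big).\tag{10}$$

In particular, the relative error is $O(1/n)$ however strong the noise is. The right side of (10) depends only on the vertices and on $\sigma$.

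*Proof of Theorems 1 and 2.* We use Lemma 1. Corollary 1 and $n\varepsilon\le1$ give
$$\|y\|_{10}\le C\sqrt n\,\varepsilon\le C\sqrt\varepsilon,\qquad\|z\|_4^2\le C\tilde V.$$
Hence $\mathbf E[z^2y^2]\le C\varepsilon\tilde V$. By (7), $|\kappa|\le C\sigma/S\le C\varepsilon$. By Markov's inequality and the lower bound on $\tilde V$,
$$\mathbf P(y<-\tfrac12)\le C\varepsilon^5\le C\varepsilon\tilde V.$$
Now (3) gives (9), and also $\|\mathrm M-m\|_2\le C\sqrt{\tilde V}$.

Applying (7) with $U=Z$ and $U'=Y$ gives $|\mathbf E[zy^2]|\le C\sqrt n\,\varepsilon^2\sqrt{\tilde V}$. Also $\|y\|_6^3\le Cn^{3/2}\varepsilon^3\le C\sqrt n\,\varepsilon^2$. So (4) proves Theorem 1.

By (9) and Corollary 1, $\operatorname{Var}\mathrm M\asymp N(m)^2/\Lambda^2(X)$. For (10) we must show that $N(m)\asymp N(\mu_\sigma)$. Since $\sum a_e(m)\mathbf EW_e=0$ and $\sum a_e(\mu_\sigma)\lambda_e=0$,
$$(m-\mu_\sigma)S=\sum_ea_e(\mu_\sigma)(\mathbf EW_e-\lambda_e),\qquad(m-\mu_\sigma)\Lambda(X)=\sum_ea_e(m)(\mathbf EW_e-\lambda_e).$$
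Put $N_*=\min\{N(m),N(\mu_\sigma)\}$. Proposition 1(b) and the Cauchy–Schwarz inequality give $|m-\mu_\sigma|\le C\sqrt nN_*/(L+n\sigma)$. Therefore
$$\|Z_m-Z_{\mu_\sigma}\|_2=|m-\mu_\sigma|\,\|Y\|_2\le Cn\varepsilon N_*\le CN_*.$$
As $\|Z_t\|_2\asymp N(t)$, the triangle inequality bounds each of $N(m)$ and $N(\mu_\sigma)$ by a constant times the other. ∎

The rate in (9) cannot be improved, either when $L\ge n\sigma$ or when $L$ is a large multiple of $\sigma$ below $n\sigma$.

**Theorem 3.** *There is an absolute constant $R_0$ with the following property. For every $n\ge5$, $\sigma>0$ and $L\ge R_0\sigma$, there are a contour with $n$ vertices and length $L$ and a representation $A$ such that, under normal noise,*
$$\operatorname{Var}\mathrm M(A)\ge(1+\varepsilon)\tilde V(A).$$

*Proof.* Scale so that $\sigma=1$. Take
$$x_1=(-s,0),\quad x_2=(0,1),\quad x_3=(s,0),\quad x_4=(s,-s),\quad x_n=(-s,-s),$$
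and place any remaining vertices in order between $x_4$ and $x_n$. The length $L=4s+2\sqrt{s^2+1}$ takes every large value. Let $A=X\setminus\{x_2\}$. All limits below are for $s\to\infty$ and are uniform in $n$.

Write $g_i=(g_i',g_i'')$ and $\zeta=g_2''-(g_1''+g_3'')/2$. This variable is centred normal with variance $3/2$. Put
$$D=\eta-\xi(A)=W_{\{1,2\}}+W_{\{2,3\}}-W_{\{1,3\}},\qquad\bar D=D-\mathbf ED.$$
Apply (6) with $u=(1,0)$ to the three lengths. The linear terms cancel, and in every $L^p$, $p<\infty$,
$$sD\to\frac{(1+g_2''-g_1'')^2+(1+g_2''-g_3'')^2}2-\frac{(g_3''-g_1'')^2}4=(1+\zeta)^2.$$

Only the four segments of $X$ that meet $\{1,2,3\}$ contribute to $\mathbf E[\bar D^2Y]$. Their centred sum converges in every $L^p$ to
$$Y_\infty=(g_1''-g_n'')+(g_3'-g_1')+(g_3''-g_4''),\qquad\operatorname{Cov}(\zeta,Y_\infty)=-1.$$
Let $\psi(t)=(t^2+2t-3/2)^2$. Using Gaussian integration by parts in the second limit, we get
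$$s^2\mathbf E\bar D^2\to\mathbf E\psi(\zeta)=\frac{21}2,\qquad s^2\mathbf E[\bar D^2Y]\to\mathbf E[\psi(\zeta)Y_\infty]=-\mathbf E\psi'(\zeta)=-12.$$

Next, $Z+\bar D=(1-m)Y=(\mathbf ED)\,y$ has $L^2$ norm $O(s^{-3/2})$. By (7) with $U=Z+\bar D$ and $U'=Z-\bar D$, the second limit remains true with $Z$ in place of $\bar D$. So does the first, by the triangle inequality. Hence $S\kappa\to-8/7$, and $\kappa\le-1/S$ for large $s$.

Finally, $\mathbf E|g_j-g_i|\le2$ gives $S\le L+2n\le2/\varepsilon$. By (3),
$$\operatorname{Var}\mathrm M\ge\tilde V(1-1/S)^{-2}\ge\tilde V(1+2/S)\ge(1+\varepsilon)\tilde V.\qquad∎$$

We now return to the formulas (1). With $a_e=a_e(\mu)$ and $G_i=G_i(\mu)$, define
$$C_1(A)=L\sum_e\frac{a_e}{l_e}-\sum_iG_i\cdot p_i(X),\qquad C_2(A)=\frac14\sum_i|G_i|^2.$$
These are the coefficients of [9] in vector form; the angle $\gamma+(\alpha-\beta)/2$ used there is the angle between the two bisectors at a common vertex. Our additional coefficient is
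$$C_3(A)=2\sum_{e\in H}\frac{a_e^2}{l_e^2}+\sum_{\{e,f\}}\frac{a_ea_f\cos^2\theta_{ef}}{l_el_f}.$$
The last sum runs over unordered pairs of distinct segments of $H$ with a common vertex, and $\theta_{ef}$ is the angle between them. If $v_e$ is a unit normal to $e$, then expanding the Frobenius norms shows that
$$C_3(A)=\sum_e\frac{a_e^2}{l_e^2}+\frac12\sum_i\Big\|\sum_{e\ni i}\frac{a_e}{l_e}v_ev_e^{\top}\Big\|_F^2\ge\sum_e\frac{a_e^2}{l_e^2}>0.\tag{11}$$

**Theorem 4.** *Let the noise be normal, and suppose that $\delta=\sigma/\min_{e\in H}l_e\le1$. Then, with absolute implied constants,*
$$\mathbf E\mathrm M(A)=\mu+\frac{C_1(A)\sigma^2}{L^2}+O(\delta^3),$$
$$\operatorname{Var}\mathrm M(A)=\frac{4C_2(A)\sigma^2+C_3(A)\sigma^4}{L^2}\,\big(1+O(\delta)\big).$$
*Consequently, along any sequence of triples $(X,A,\sigma)$ with $\delta\to0$, the variance is asymptotic to $4C_2(A)\sigma^2/L^2$ if and only if $\sigma^2C_3(A)=o(C_2(A))$.*

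*Proof.* We have $n\sigma\le\delta L$, so $\varepsilon\le\delta/n$. Proposition 1(b) gives $L\le S\le L(1+C\delta^2)$. By (6), for $e=\{i,j\}$,
$$Q_e=\frac{\sigma^2(v_e\cdot(g_j-g_i))^2}{2l_e}+\rho_e,\qquad\|\rho_e\|_2\le\frac{C\sigma^3}{l_e^2}.\tag{12}$$
Accordingly, write $Z_\mu=P_1+P_2+P_3$ as the sum of its centred linear, quadratic and remainder parts. The first two are orthogonal by symmetry, and $\|P_1\|_2^2=4C_2\sigma^2$.

For centred jointly normal variables, the covariance of their squares is twice the square of their covariance. Thus $(v_e\cdot(g_j-g_i))^2$ has variance $8$. Two such squares have covariance $2\cos^2\theta_{ef}$ for adjacent segments and $0$ for disjoint ones. This gives $\|P_2\|_2^2=C_3\sigma^4$.

Put $T=(4C_2\sigma^2+C_3\sigma^4)^{1/2}$. Lemma 2, (11) and (12) give $\|P_3\|_2\le C\delta T$. Since $\sum a_el_e=0$,
$$(m-\mu)S=\sum_ea_e\mathbf EQ_e.\tag{13}$$
By (11), the absolute value of this sum is at most $C\sqrt n\,T$. Hence
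$$\|Z-Z_\mu\|_2=|m-\mu|\,\|Y\|_2\le Cn\sigma T/S\le C\delta T.$$
So $\tilde V=T^2L^{-2}(1+O(\delta))$. Now (9) proves the variance formula, and with it the last assertion.

For the expectation, (12) and (13) give
$$m-\mu=\frac{\sigma^2}L\sum_e\frac{a_e}{l_e}+O(\delta^3)=O(\delta^2).$$
In the decompositions (8) of $Z_\mu$ and $Y$, the linear parts have $L^2$ norm $O(\sigma\sqrt n)$ and the other parts have norm $O(\delta\sigma\sqrt n)$. As $Z=Z_\mu-(m-\mu)Y$, we obtain
$$\mathbf E[ZY]=\sigma^2\sum_iG_i\cdot p_i(X)+O(\delta n\sigma^2).$$
Since $n\sigma^2/L^2\le\delta^2$, it follows that $\tilde E=\mu+C_1\sigma^2/L^2+O(\delta^3)$. Theorem 1 and Corollary 1 give $|\mathbf E\mathrm M-\tilde E|\le Cn\varepsilon^3\le C\delta^3$. ∎

### 4.3 Finding a Stable and Informative Representation

Since (9) is a relative bound, minimizing $\tilde V$ nearly minimizes the true variance. However, $\tilde V(A)$ is not a sum of local terms, because $m$ depends on all of $A$. The next lemma allows us to round $m$ even when the variance is very small.

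**Lemma 3.** *Under (N), $(1-m)\|Y\|_2\le Cn^2\|Z\|_2$.*

*Proof.* Put $N=N(m)$ and $\Gamma=\sum_i|G_i(m)|\le\sqrt nN/\sigma$. By Corollary 1, it suffices to show that $1-m\le Cn^{3/2}N/\sigma$.

Suppose that $m\le1/(2n)$. Take $x\in A$ in (2). All vertices of $A$ are within $L(A)/2$ of $x$, so $\sum|p_i(A)|\ge2$. Then $\Gamma\ge2-2nm\ge1\ge1-m$, as required.

Suppose that $m>1/(2n)$, and consider the arc of $X$ replaced by a chord $e$. At an interior vertex $x_i$ of this arc, the unit direction changes by a vector of length $|p_i(X)|=|G_i(m)|/m$. So all directions along the arc lie within $2n\Gamma$ of the first one. Projecting onto that direction shows that $l_e$ is at least $1-2n\Gamma$ times the length of the arc. Summing gives $L-L(A)\le2n\Gamma L$.

Common segments cancel in $S-S(A)$, and the segments of $\mathcal E(X)\setminus\mathcal E(A)$ have weight $-m$. By Proposition 1(b),
$$S-S(A)\le L-L(A)+C\sum_{f\in\mathcal E(X)\setminus\mathcal E(A)}r_f\le2n\Gamma L+\frac{C\sqrt nN}m.$$
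Divide by $S\ge\max\{L,c\sigma\}$. ∎

**Theorem 5.** *Assume (N), and let the means and covariances of the lengths $W_{\{i,j\}}$ be given. Let $3\le k<n$ and $q\ge1$ be integers. With a number of arithmetic operations and comparisons polynomial in $n$ and $q$, one can construct a list of $k$-point representations with the following property. For every $k$-point representation $B$, some $A$ in the list satisfies*
$$|\mathbf E\mathrm M(A)-\mathbf E\mathrm M(B)|\le C(q^{-1}+\varepsilon),\qquad\operatorname{Var}\mathrm M(A)\le\big(1+C(q^{-1}+\varepsilon)\big)\operatorname{Var}\mathrm M(B).$$
*The member of the list with least $\tilde V$ has variance within a factor $1+C(q^{-1}+\varepsilon)$ of the minimum over all $k$-point representations.*

*Proof.* We use the rounding method known from constrained shortest paths and approximate Pareto sets [5], [11]. For $i\ne j$, take the expected length of the forward arc of $X$ from $x_i$ to $x_j$, subtract $\mathbf EW_{\{i,j\}}$, and divide by $S$. Call the result $d_{ij}$. Then $d_{ij}\ge0$, and $1-m(A)$ is the sum of the $d_{ij}$ over the directed segments of $A$.

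Let $d$ run over the positive values of the $d_{ij}$, and put $\tau=d/(qn^3)$. Let $s$ run over the integers from $0$ to $qn^4$, and put $t=1-s\tau$. Call a $k$-point representation *admissible* for $(d,s)$ if all its segments have $d_{ij}\le d$ and the integers $\lfloor d_{ij}/\tau\rfloor$ on them sum to $s$. Every admissible $A$ satisfies
$$|m(A)-t|\le n\tau=\frac d{qn^2}.\tag{14}$$
If admissible representations exist, add to the list one that minimizes
$$\operatorname{Var}(\xi(A)-t\eta)=t^2\operatorname{Var}\eta+\sum_{e\in\mathcal E(A)}\big(\operatorname{Var}W_e-2t\operatorname{Cov}(W_e,\eta)+2\operatorname{Cov}(W_e,W_{e^+})\big),$$
where $e^+$ is the segment following $e$ in $A$.

Each summand depends on three consecutive vertices, so dynamic programming applies. Choose the vertices in increasing order of index. As the state, keep the first two indices, the last two indices, the number of vertices chosen and the current rounded sum. At the end add the closing terms. The numbers of states, transitions and pairs $(d,s)$ are polynomial in $n$ and $q$.

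Given $B$, let $d$ be the largest $d_{ij}$ on its segments, and let $s$ be its rounded sum. Here $d\le1-m(B)$. Also $d>0$, since otherwise $\xi(B)=\eta$ almost surely and $\tilde V(B)=0$, contrary to Corollary 1. Let $A$ be the representation listed for $(d,s)$. By its minimality, (14) for both $A$ and $B$, and Lemma 3 for $B$,
$$\|Z(A)\|_2\le\|Z(B)\|_2+\frac{2d}{qn^2}\|Y\|_2\le(1+C/q)\|Z(B)\|_2.$$
Both claims about variances now follow from (9). Finally, (14) gives $|m(A)-m(B)|\le2/q$. Theorem 1 and Corollary 1 give $|\mathbf E\mathrm M-m|\le Cn\varepsilon^2\le C\varepsilon$ for every representation, which proves the claim about expectations. ∎

With $q=n$ the factor is $1+O(1/n)$ at every noise level. Minimizing $C_2$ has no such guarantee.

**Example 1.** Let $X$ be the regular $n$-gon in the unit circle centred at the origin, where $n\to\infty$ through multiples of $6$. Its side is $l=2\sin(\pi/n)$. Take $k=6$ and normal noise with $\sigma=n^{-1/4}l$, so that $\delta=n^{-1/4}\to0$. Here $p_i(X)=lx_i$, and (2) gives
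$$4C_2(A)=\sum_i|p_i(A)|^2-\frac{L^2(A)}n.$$
For the regular hexagon this equals $6-36/n$. If $L(A)\to0$, then $A$ lies on a short arc and $|p_i(A)|\to2$ at its two extreme vertices, so $4C_2(A)\ge8-o(1)$. Hence every minimizer $A^\circ$ of $C_2$ has $\mu(A^\circ)\ge c$ for large $n$.

At least $n-6$ segments of $X$ have weight $-\mu(A^\circ)$. So (11) gives $C_3(A^\circ)\ge cn/l^2$, and Theorem 4 gives
$$\operatorname{Var}\mathrm M(A^\circ)\ge c\sqrt n\,\sigma^2.$$
For a set $B$ of six consecutive vertices we have $\mu(B)\le10/n$, $C_2(B)\le6$ and $C_3(B)\le C/l^2$. Thus $\operatorname{Var}\mathrm M(B)\le C\sigma^2$.

The variance of $A^\circ$ therefore exceeds both the minimum and the value predicted by (1) by a factor of at least $c\sqrt n$. This does not contradict (1) for a fixed contour and $\sigma\to0$. Note also that $B$ is stable but uninformative, which is why Theorem 5 keeps both criteria.

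## 5 Summary and Conclusions

Under (N), the Taylor estimate of the variance of the measure by length has relative error $O(\sigma/(L+n\sigma))$ for all contours, representations and noise levels. This order is optimal for $n\ge5$ and large $L/\sigma$, and (10) gives the size of the variance in geometrical terms. For normal noise that is small compared with the segments, the criterion $C_2$ should be replaced by $4C_2+\sigma^2C_3$.

Given the first two moments of the segment lengths, the trade-off between stability and informativeness can be approximated in polynomial time. We have not optimized the degree of this polynomial. Our constants are not explicit, because Proposition 1(c) is proved by compactness.
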